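# On certifying the risk in a low-rank matrix single index model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known risk bounds for the low-rank matrix single index model depend on the unknown rank $r$ of the $d\times d$ coefficient matrix. We determine how small a bound can be if it must be computed from $n$ observations and be valid whatever the rank. We assume Gaussian noise, a bounded design and a link of Sobolev smoothness $k\ge2$. For monotone links whose slopes vary by a factor of at most $K$, the optimal size is $\min\{Krd,\ d^2,\ rd+\sqrt n\}/n$ up to logarithms, provided that $n^{1/(2k+1)}\le rd\le n/\log n$ and $r\le d^{1-\eta}$ for a fixed $\eta>0$. The condition number of the link thus multiplies the rank, although it is absent from the estimation rate. Without monotonicity, the optimal size is $\min\{d^2\log n,\sqrt n\}/n$ up to constants, whenever this is at least the usual estimation bound.

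## 1 Introduction

We observe $n$ independent copies of a pair $(X,Y)\in\mathbb R^{d\times d}\times\mathbb R$ with
$$Y=f^*(\langle X,B^*\rangle)+\epsilon ,$$
where $\langle X,B\rangle={\rm trace}(X^\top B)$. The link $f^*$ and the symmetric matrix $B^*$ are unknown, and $\|B^*\|_F=1$. Write $g^*=f^*(\langle\cdot,B^*\rangle)$. The excess quadratic risk of a predictor $g$ under the law $P$ of $(X,Y)$ is
$$\|g-g^*\|_P^2=\mathbb E\,(g(X)-g^*(X))^2 .$$

Building on Alquier and Biau (2013), Mai (2022) gives an oracle inequality and a contraction result for a Gibbs posterior in this model. For rank $r$ and smoothness $k$, the rate is $rd/n+n^{-2k/(2k+1)}$ up to logarithms. The procedure does not need $r$, but a user who wants to know its accuracy does. We ask whether the result can be improved to an *empirical* bound of the same order, that is, to a confidence ball that adapts to the rank.

In trace regression, where the link is the identity, the answer is positive for isotropic designs (Carpentier, Eisert, Gross and Nickl, 2015). This sets low rank apart from sparsity (Nickl and van de Geer, 2013). The negative results for matrices that we know of concern the nuclear norm (Carpentier and Nickl, 2015) or matrix completion with unknown noise variance (Carpentier, Klopp, Löffler and Nickl, 2018). Work on low-rank models with an unknown link has focused on estimation and regret (Fan, Yang and Yu, 2023; Liu, Kang and Lee, 2026).

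We show that an unknown link changes the answer, even for prediction loss and known noise variance. In the regime stated in the abstract, a monotone link with condition number $K$ turns the rank $r$ into
$$\bar r=\min\{Kr,\ d,\ r+\sqrt n/d\}.\tag{1}$$
The main point is the lower bound, in which $K$ and $r$ multiply. To our knowledge it is new.

Our approach is to hide one signal behind another. A random matrix of rank $r$ can imitate a full-rank Gaussian matrix. The latter has enough entropy to conceal a nonlinear component whose squared norm is nearly $K$ times larger.

Several ingredients are borrowed. The imitation uses moment matching (Lepski, Nemirovski and Spokoiny, 1999), a method applied to singular values by Thépaut and Verzelen (2021). Links with vanishing Hermite coefficients are a familiar source of difficulty (Dudeja and Hsu, 2018), as are sinusoidal ridge functions (Klusowski and Barron, 2017). The upper bound combines unbiased risk estimation (Li, 1989; Robins and van der Vaart, 2006) with the inverse-link argument of Kalai and Sastry (2009) and Kakade et al. (2011).

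## 2 Main result

### 2.1 Method

Fix $k\ge2$, $C>0$ and a level $\alpha\in(0,1/4]$. Throughout, $2\le d\le n$, $1\le r\le d$ and $N=n^{1/(2k+1)}$. Let $(\varphi_j)$ be the trigonometric system $1,\cos\pi t,\sin\pi t,\dots$. As in Mai (2022), links belong to
$$\mathcal W=\Big\{\sum_j\beta_j\varphi_j:\ \sum_j j^{2k}\beta_j^2\le 6C^2/\pi^2\Big\}.$$
These functions are defined on $\mathbb R$. By Cauchy–Schwarz, they satisfy $|f|\le C$ and $|f'|\le\pi C$.

**Assumption N.** The noise $\epsilon$ is standard normal and independent of $X$.

**Assumption B.** We have $f^*\in\mathcal W$. Almost surely, the entries of $X$ and the index $\langle X,B^*\rangle$ lie in $[-1,1]$.

**Assumption M($K$).** The index lies in $[-1/2,1/2]$ almost surely. For some $a\ge0$, we have $a\le (f^*)'\le Ka$ on this interval.

Here $K\ge1$ may depend on $n$. Let $\mathcal P(r)$ be the set of laws satisfying N and B with ${\rm rank}(B^*)\le r$. Let $\mathcal P(r,K)$ be the subset that also satisfies M($K$).

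A *certificate* is a possibly randomized pair $(\hat g,\hat U)$ computed from the data, consisting of a predictor and a number. By clipping, we may assume $|\hat g|\le C$. It is *honest* over a class if
$$\mathbb P\big(\|\hat g-g^*\|_P^2\le\hat U\big)\ge1-\alpha$$
for every $P$ in the class.

Let $\tau(r,K)$ be the infimum of those $t$ for which some certificate, honest over $\mathcal P(d,K)$, satisfies $\mathbb P(\hat U\le t)\ge1-\alpha$ throughout $\mathcal P(r,K)$. Define $\tau(r)$ in the same way from $\mathcal P(d)$ and $\mathcal P(r)$.

We now construct a certificate, using two covering bounds.

- Every subset of $\mathcal W$ contains an $N^{-k}$-net in supremum norm of log-cardinality $O(N)$ (Birman and Solomjak, 1967).
- The matrices of rank at most $s$ and unit Frobenius norm have an $\varepsilon$-net of size at most $(9/\varepsilon)^{(2d+1)s}$ (Candès and Plan, 2011, Lemma 3.1).

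Let $\mathcal G_s$ consist of the functions $f(\langle\cdot,B\rangle)$, with $f$ in such a net of $\mathcal W$ and $B$ in such a net for $\varepsilon=1/(nd)$. Put $n_1=\lfloor n/2\rfloor$ and $n_2=n-n_1$. The predictor $\hat g$ minimizes
$$\tfrac14\sum_{i\le n_1}(Y_i-g(X_i))^2+\log(d|\mathcal G_s|)\qquad\text{over } s\le d,\ g\in\mathcal G_s .$$

On the remaining observations, form the residual vector $z=(Y_i-\hat g(X_i))_{i>n_1}$ and the subspace
$$V=\{(\langle X_i,B\rangle)_{i>n_1}:B\in\mathbb R^{d\times d}\}.$$
Let $\mathcal F_K$ be a net as above of the links in $\mathcal W$ that satisfy the slope condition in M($K$). For $f\in\mathcal F_K$ with constant $a$, put $\tilde f(t)=f(t)+N^{-k}t$ on $[-1/2,1/2]$, and continue $\tilde f$ affinely with slope $a+N^{-k}$. This is an increasing bijection of $\mathbb R$ whose slopes vary by a factor of at most $K$.

Let $e_f$ be the normalized component of $(\tilde f^{-1}(\hat g(X_i)))_{i>n_1}$ orthogonal to $V$, or zero if that component vanishes. With $\Pi_V$ the orthogonal projection and $|\cdot|$ the Euclidean norm, set
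$$Q_0=|z|^2-n_2,\qquad Q_1=|\Pi_Vz|^2-\dim V+\max_{f\in\mathcal F_K}\langle e_f,z\rangle^2 .$$
For a sufficiently large $\Xi_0=\Xi_0(k,C,\alpha)$, define
$$\hat U=\frac{\Xi_0}{n}\min\Big\{K\big((Q_1)_++d+N\big),\ \ d^2\log n+N,\ \ (Q_0)_++\sqrt n\Big\}.\tag{2}$$
The construction uses neither the rank nor the law of $X$. We make no claim of computational efficiency.

### 2.2 Theoretical results

Below, $\Xi$ depends only on $k,C,\alpha$.

**Theorem 2.1.** *Let $K\ge1$ and let $\bar r$ be given by (1).*

*(i) The certificate (2) is honest over $\mathcal P(d,K)$. For every $r$ and $P\in\mathcal P(r,K)$, with probability at least $1-\alpha$,*
$$\hat U\le\frac{\Xi}{n}\min\big\{K(rd\log n+N),\ d^2\log n+N,\ rd\log n+\sqrt n\big\}.$$

*(ii) Let $\eta\in(0,1)$ and $J=\lceil5/\eta\rceil$. There are $c,n_0>0$, depending only on $\eta,k,C,\alpha$, such that if $n\ge n_0$, $r\le d^{1-\eta}$ and $rd\log n\le n$, then*
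$$\tau(r,K)\ge\frac{c\,\bar r d}{n\,\log^{J+9}(e\bar r)} .$$

*If in addition $rd\ge N$, then $\tau(r,K)$ equals $\bar rd/n$ up to logarithmic factors.*

The lower bound uses only positive semidefinite matrices, the cone on which the prior of Mai (2022) is supported. Its design is a Gaussian block, conditioned on an event of high probability. The slope $a$ in these examples is small, since only the ratio of slopes is constrained. We do not impose the bounded index density of Mai's Assumption D; in these examples the density is $O(\sqrt{\log n})$.

Without monotonicity we obtain matching bounds with no logarithmic gap. The obstruction then occurs at a fixed link, with a known design and bounded index densities. Put
$$\psi_n=\min\{d^2\log n,\sqrt n\}/n .$$

**Theorem 2.2.** *(i) With the first entry of the minimum deleted, (2) is honest over $\mathcal P(d)$ and gives*
$$\tau(r)\le\Xi\min\{d^2\log n+N,\ rd\log n+\sqrt n\}/n .$$

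*(ii) Let $f_0$ satisfy the inequality defining $\mathcal W$ strictly, and be constant on some nonempty open subinterval of $[-1,1]$. Let $\delta\in(0,1)$. There are $c,n_0>0$, depending only on $f_0,\delta,k,C$, such that the following holds for $n\ge n_0$ and $d\ge5$.*

*There exist $P_0\in\mathcal P(1)$ with link $f_0$, and $P_1,\dots,P_M\in\mathcal P(d)$. These laws have a common design, positive semidefinite coefficient matrices and index densities bounded by $1$. Their regression functions $g_j$ satisfy*
$$\min_{j\ge1}\|g_j-g_0\|_{P_0}^2\ge c\,\psi_n,\qquad {\rm TV}\Big(P_0^{\otimes n},\frac1M\sum_{j=1}^MP_j^{\otimes n}\Big)\le\delta .$$

*(iii) For large $n$, we have $\tau(r)\asymp\psi_n$ whenever $d^2\log n\ge N$ and $rd\log n\le\sqrt n$.*

For example, take $k=2$, $d=n^{1/4}$ and $r=K=n^{1/12}$. Up to logarithms, an excess risk of $n^{-2/3}$ is attainable. The best certifiable bound is $n^{-7/12}$ under M($K$), and $n^{-1/2}$ without it.

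Theorem 2.2 also limits what posterior contraction can say about uncertainty.

**Corollary 2.1.** *In the setting of Theorem 2.2(ii), let $\mathcal E=\{g:\|g-g_0\|_{P_0}^2\le t\}$ with $t\le c\psi_n/4$. Suppose a data-dependent distribution $\hat\rho$ on predictors satisfies $\mathbb E_{P_0}\hat\rho(\mathcal E)\ge1-\varepsilon$. Then $\mathbb E_{P_j}\hat\rho(\mathcal E)\ge1-\varepsilon-\delta$ for some $j\ge1$, although every element of $\mathcal E$ has excess risk at least $c\psi_n/4$ under $P_j$.*

Thus a posterior that contracts faster than $\psi_n$ at this rank-one law must, under another law of the model, concentrate just as tightly around a wrong function. This holds for every prior and temperature.

## 3 Proofs

The letter $c$ denotes positive constants that may change from line to line. They never depend on $n,d,r,K$. We use the following classical facts.

- **(F1)** Let $u,u'$ be jointly standard normal with correlation $\rho$. Then $\mathbb Eh(u)h(u')=\sum_jh_j^2\rho^j$, where $h_j$ are the orthonormal Hermite coefficients of $h$. If $|\rho|\le\rho_1\le1$, then $\mathbb E|h(u)h(u')|\le\|h\|_{1+\rho_1}^2$ by hypercontractivity (O'Donnell, 2014, Chapter 11).
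- **(F2)** A standard Gaussian $n\times p$ matrix with $p\le n$ has operator norm at most $3\sqrt n$ with probability at least $1-e^{-n/2}$. An $m\times m$ matrix of independent signs has norm $O(\sqrt m)$ with probability at least $1-2e^{-m}$ (Vershynin, 2012).
- **(F3)** A polynomial $q$ of degree at most $L$ satisfies $\sup_{[0,1]}|q'|\le2L^2\sup_{[0,1]}|q|$ (A. Markov's inequality).

For $m\times m$ matrices $Z$ and $A$, put
$$\mathcal X(Z)=\begin{pmatrix}0&Z\\Z^\top&0\end{pmatrix},\qquad 
\mathcal B(A)=\frac12\begin{pmatrix}(AA^\top)^{1/2}&A\\A^\top&(A^\top A)^{1/2}\end{pmatrix}.$$
By the singular value decomposition, $\mathcal B(A)$ is positive semidefinite and has the same rank and Frobenius norm as $A$. Also $\langle\mathcal X(Z),\mathcal B(A)\rangle=\langle Z,A\rangle$. Matrices are padded with zeros to size $d\times d$ when needed.

Three lemmas prepare the main lower bound. The first passes to a Gaussian design.

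Let $m=\lfloor d/2\rfloor\ge d/3$ and $T=4\sqrt{\log n}$. In the *Gaussian model*, $Z$ is a standard Gaussian $m\times m$ matrix and
$$Y=g(Z)+\epsilon,\qquad g(Z)=F(\langle Z,\theta\rangle),\qquad\|\theta\|_F=1 .$$
We write $\|\cdot\|_2$ for the $L_2$ norm under the law of $Z$. Call a smooth $F$ *admissible* if $a\le F'\le Ka$ for some $a\ge0$, $|F(u)|\le1+|u|$, and
$$T^j|F^{(j)}(u)|\le c_*\qquad(|u|\le2T,\ 0\le j\le\lceil k\rceil),$$
where $c_*=c_*(k,C)$ is sufficiently small.

**Lemma 3.1.** *Let $t>\tau(r,K)$, $t'=t+cn^{-3}$ and $\alpha'=\alpha+n^{-5}$. In the Gaussian model there is a pair $(\hat g,\hat U)$ such that, for every admissible $F$, we have $\mathbb P(\|\hat g-g\|_2^2\le\hat U)\ge1-\alpha'$ for all $\theta$, and $\mathbb P(\hat U\le t')\ge1-\alpha'$ if ${\rm rank}(\theta)\le r$.*

**Proof.** Fix a smooth function $\chi_0$ with compact support in $(-1,1)$, equal to $1$ on $[-1/2,1/2]$. By Parseval's identity, $f(x)=\chi_0(x)F(2Tx)$ belongs to $\mathcal W$ when $c_*$ is small. Put $X=\mathcal X(Z)/(2T)$ and $B^*=\mathcal B(\theta)$.

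Let $\Omega$ be the event that $\langle Z,\theta\rangle$ and all entries of $Z$ lie in $[-T,T]$. Then $\mathbb P(\Omega^c)\le2(m^2+1)n^{-8}\le n^{-6}$. The law $P$ of $(X,Y)$ given $\Omega$ belongs to $\mathcal P({\rm rank}\,\theta,K)$, with link $f$. Conditioning changes the law of the sample by at most $n^{-5}$ in total variation. If $|\hat g|\le C$, Cauchy–Schwarz gives
$$\|\hat g-g\|_2^2\le\|\hat g-g\|_P^2+cn^{-3}.$$
Apply a certificate of size $t$ to the pairs $(X_i,Y_i)$ and add $cn^{-3}$ to its bound. ∎

The second lemma builds the nonlinear part of the link.

**Lemma 3.2.** *Fix $J\ge3$ and let $u$ be standard normal. For all sufficiently large $b$ there is a smooth $h$ such that $\mathbb E[u^jh(u)]=0$ for $0\le j<J$, $\|h^{(j)}\|_\infty\le c_{j,J}\,b(\log b)^j$ for all $j$, and*
$$-\tfrac14\le h'\le2b,\qquad |h|\le b,\qquad\mathbb E|h(u)|\le1,\qquad\mathbb Eh(u)^2\ge b/(\log b)^J .$$
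*If $\ell\ge\log b$ and $u,u'$ have correlation $|\rho|\le1/\ell$, then*
$$|\mathbb Eh(u)h(u')|\le e^2(\ell|\rho|)^J,\qquad\mathbb Eh(u)^2h(u')^2\le e^2b^2.\tag{3}$$

**Proof.** Let $\chi$ be smooth, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$, with $0\le\chi'\le2$. Choose $y\ge1$ with $by^J\,\mathbb P(u>y)=1$. Then $y^2\sim2\log b$ as $b\to\infty$.

The monomials are linearly independent on $(-1,1)$. Hence there are fixed smooth functions $\zeta_0,\dots,\zeta_{J-1}$, compactly supported in that interval, with $\mathbb E[u^i\zeta_j(u)]=\mathbf 1_{i=j}$ for $i,j<J$. Set
$$\bar h(x)=\frac by\,\chi(y(x-y)),\qquad a_j=\mathbb E[u^j\bar h(u)],\qquad h=\bar h-\sum_{j<J}a_j\zeta_j .$$
The required moments vanish. Moreover,
$$0\le a_j\le(b/y)\,\mathbb E[u^{J-1}\mathbf 1_{u>y}]\le c\,by^{J-2}\,\mathbb P(u>y)=c/y^2\to0 .$$
Thus $\mathbb E\bar h\to0$, and the correction tends to zero with all its derivatives. Its support is disjoint from that of $\bar h$. This gives the bounds on $h$, its derivatives and $\mathbb E|h|$. Since $J\ge3$, for large $b$ we also have
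$$\mathbb Eh^2\ge(b/y)^2\,\mathbb P(u>y+1/y)\ge c\,by^{-J-2}\ge b/(\log b)^J .$$

Finally, $\mathbb E|h|^{1+1/\ell}\le b^{1/\ell}\le e$. By (F1), $\mathbb E|h(u)h(u')|\le e^2$ for $|\rho|\le1/\ell$, which gives the second bound in (3). Taking $\rho=1/\ell$ gives $\sum_{j\ge J}h_j^2\ell^{-j}\le e^2$, and the first bound follows. ∎

The third lemma shows that, in Gaussian noise, a short sum of rank-one matrices can imitate a matrix that is mostly Gaussian.

**Lemma 3.3.** *Let $L\ge1$ be an integer, $\delta\in(0,1]$ and $\xi=\delta/(4L^2)$. There is a signed measure $\mu=\mu_+-\mu_-$ on $[\xi,1]$ with*
$$\int x^j\,d\mu=\mathbf 1_{j=0}\quad(0\le j\le L),\qquad|\mu|([\xi,1])\le2,\qquad\mu_-([\xi,1])\le\delta/2 .$$
*For $s>0$ and $\kappa\in(0,1/2]$, put*
$$A_\pm=\sum_i\sqrt{\kappa x_i/m}\ \mathbf u_i\mathbf v_i^\top ,$$
*where $(x_i)$ is a Poisson process with intensity $\nu_\pm(dx)=s^2m\,\mu_\pm(dx)/(\kappa x)$, and $\mathbf u_i,\mathbf v_i$ are independent and uniform on $\{-1,1\}^m$. Let $G,W$ be further independent standard Gaussian $m\times m$ matrices. Then*
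$${\rm TV}(A_++W,\ A_-+sG+W)\le s^2m\,2^{-L}.$$

**Proof.** By (F3), a polynomial of degree at most $L$ satisfies
$$\sup_{[0,1]}|q|\le\sup_{[\xi,1]}|q|+\tfrac\delta2\sup_{[0,1]}|q| .$$
Hence $|q(0)|\le(1+\delta)\sup_{[\xi,1]}|q|$. The Hahn–Banach and Riesz theorems represent $q\mapsto q(0)$ by a measure $\mu$ of total variation at most $1+\delta$. Its total mass is $1$, so its negative part has mass at most $\delta/2$.

Let $\phi$ be the density of $W$, and $\phi_x$ the density of $W+\sqrt{\kappa x/m}\,\mathbf u\mathbf v^\top$. With $\nabla^2$ the Laplacian, define
$$\Gamma=\int(\phi_x-\phi)\,d(\nu_+-\nu_-)(x)-\frac{s^2}2\nabla^2\phi .$$
Let $e^{\Lambda_+}$ and $e^{\Lambda_-}$ be the Lévy–Khintchine forms of the characteristic functions of $A_+$ and $A_-+sG$. Then $\hat\Gamma=\hat\phi\,(\Lambda_+-\Lambda_-)$, and so
$$\hat\phi\,(e^{\Lambda_+}-e^{\Lambda_-})=\int_0^1\hat\Gamma\,e^{t\Lambda_++(1-t)\Lambda_-}\,dt .$$
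Each exponential in the integral is a characteristic function. The difference of the two densities in the lemma is therefore the convolution of $\Gamma$ with a probability measure. Its $L_1$ norm is at most $\|\Gamma\|_1\le\|\Gamma/\phi\|_{L_2(\phi)}$.

Expand the Gaussian likelihood ratio in Hermite polynomials and average over $\mathbf u,\mathbf v$. Odd degrees cancel, leaving
$$\phi_x/\phi=1+\sum_{j\ge1}(\kappa x/m)^jH_j ,\qquad H_1(W)=\tfrac12(\|W\|_F^2-m^2)=\frac{\nabla^2\phi}{2\phi}(W).$$
With primes denoting independent copies,
$$\|H_j\|_{L_2(\phi)}^2=\frac{\mathbb E(\langle\mathbf u,\mathbf u'\rangle\langle\mathbf v,\mathbf v'\rangle)^{2j}}{(2j)!}\le\frac{m^{2j}((2j-1)!!)^2}{(2j)!}\le m^{2j}.$$
After integration against $\nu_+-\nu_-$, the coefficient of $H_j$ is $s^2(\kappa/m)^{j-1}\int x^{j-1}d\mu$. The term $j=1$ cancels the Laplacian, and the terms $2\le j\le L+1$ vanish. Consequently
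$$\|\Gamma/\phi\|_{L_2(\phi)}\le2s^2m\sum_{j\ge L+2}\kappa^{j-1}\le2s^2m\,2^{-L}.\qquad∎$$

**Proof of Theorem 2.1(ii).** Take $t>\tau(r,K)$ and the pair given by Lemma 3.1. All lower bounds obtained below for $t'$ are at least $c/n$. For large $n$ they therefore hold for $t$ as well, up to a factor of $2$.

*Step 1: the bound $t'\ge c\,rd/n$.* The matrices supported on the first $\min(r,m)$ rows form a space of dimension $p\ge rd/9$. In this space take the ball of radius $a=c\sqrt{p/n}$, with $c\le1$ small. Since $rd\log n\le n$, the functions $g(Z)=\langle Z,A\rangle$ with $A$ in the ball have admissible links.

The ball contains $100^p$ points at mutual distances at least $a/100$. Each corresponding sample law has Kullback–Leibler divergence at most $p/2$ from the law with $A=0$. By Fano's inequality, the point can be identified with average probability at most
$$(p/2+\log2)/(p\log100)<1/3 .$$
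If $\sqrt{t'}<a/200$, the point nearest to $\hat g$ is correct with probability at least $1-2\alpha'>1/3$. Hence $t'\ge c\,rd/n$.

Put $\ell=\log(e\bar r)$. Step 1 proves the theorem if $\bar r$ is bounded or $\bar r\le r\ell^{J+9}$. From now on $\bar r>r\ell^{J+9}$. The notation $o(1)$ refers to $\bar r\to\infty$, uniformly in the other parameters. In particular $\bar r\ge2r$, and (1) gives
$$\bar r\le d,\qquad\bar rd\le2\sqrt n,\qquad r\le m,\qquad m^2\le n .$$

*Step 2: two priors.* Take $h$ from Lemma 3.2 with $b=\bar r/(20r)$, so that $\ell^{J+9}/20\le b\le K/20$. In Lemma 3.3 take
$$\delta=\ell^{-5},\qquad L=\lceil2\ell\rceil,\qquad s^2=\frac{\kappa\xi r}{\ell m},$$
where $\kappa$ is an absolute constant fixed below. Then $D:=s^2m^2$ satisfies
$$D\asymp rd/\ell^8,\qquad Db\le\bar rd/\ell^8\le\min\{d^2,2\sqrt n\}/\ell^8.\tag{4}$$

Each Poisson process has at most $2r/\ell$ points on average, and $\mathbb E\|A_\pm\|_F^2=D\mu_\pm([\xi,1])$. By Markov's inequality, the event
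$${\rm rank}(A_+)\le r,\qquad\|A_+\|_F^2\le\ell D$$
has probability $1-o(1)$. Let $\pi_0$ be the law of $A_+$ given this event.

For $A=A_-+sG$, consider the event $\mathcal A$ on which
$$\sum_i\frac{\kappa x_i}m\le s^2,\qquad\|A_-\|_F\le\frac{\sqrt D}{20\ell^2},\qquad\frac{3m}4\le\|G\|_F\le\frac{3m}2,\qquad\|A\|_{\rm op}\le c_1\sqrt m .$$
The first two conditions fail with probabilities at most $\delta/2$ and $200/\ell$. The third fails with probability $o(1)$.

For the fourth, note that with probability $1-o(1)$ the sum $A_-$ has at most $m$ terms. It is then a product of two sign matrices with at most $m$ columns and a diagonal matrix of norm at most $m^{-1/2}$. Since $s\le1$, (F2) gives the fourth condition with probability $1-o(1)$, for an absolute $c_1\ge1$ that does not depend on $\kappa$. Fix $\kappa=1/(72c_1^2)$.

Let $\pi_1$ be the law of $A$ given $\mathcal A$. On this event, $\sqrt D/2\le\|A\|_F\le2\sqrt D$.

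With $\lambda=1/(5\sqrt n)$, define the regression functions
$$g(Z)=\begin{cases}\lambda\langle Z,A\rangle,&A\sim\pi_0,\\[2pt]
\lambda\langle Z,A\rangle+\lambda\sqrt D\,h\big(\langle Z,A\rangle/\|A\|_F\big),&A\sim\pi_1 .\end{cases}$$
In the first case the link is linear and the rank is at most $r$; if $A=0$, use the zero link and any rank-one $\theta$. In the second case the slopes lie in $\lambda\sqrt D\,[1/4,\,2+2b]$, so their ratio is at most $8+8b\le K$. Moreover,
$$\lambda^2\ell D\le\lambda^2Db^2\le\frac{\bar r^2d}{25n}\le\frac{(2\sqrt n)^{3/2}}{25n}\le n^{-1/4}.\tag{5}$$
The derivative bounds of Lemma 3.2 and the powers of $T$ cost only powers of $\log n$. Hence all these links are admissible for large $\bar r$.

We next show that the two mixture laws of the sample are $o(1)$ apart in total variation.

*Step 3: separating the linear and nonlinear parts.* Let $\mathbf Z$ be the $n\times m^2$ design matrix. Consider the experiment that reveals $\mathbf Z$, the matrix $S=A+W$, and a vector $Y'\in\mathbb R^n$. Let $\epsilon'\sim N(0,I_n/2)$ be independent of everything else. We compare three laws:

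- under $\mathbb Q_0$, $A\sim\pi_0$ and $Y'=\epsilon'$;
- under $\mathbb Q$, $A\sim\pi_1$ and $Y'=\epsilon'$;
- under $\mathbb Q_1$, $A\sim\pi_1$ and $Y_i'=\lambda\sqrt D\,h(\langle Z_i,A\rangle/\|A\|_F)+\epsilon_i'$.

By (F2), with probability at least $1-e^{-n/2}$ we have $\lambda^2\mathbf Z\mathbf Z^\top\preceq I_n/2$. On this event, form
$$\lambda\,\mathbf Z\,{\rm vec}(S)+Y'+\epsilon'',\qquad\epsilon''\sim N(0,\ I_n/2-\lambda^2\mathbf Z\mathbf Z^\top).$$
Under $\mathbb Q_0$ and $\mathbb Q_1$, given $(A,\mathbf Z)$, this vector has exactly the law of the responses in Step 2. It therefore suffices to prove ${\rm TV}(\mathbb Q_0,\mathbb Q_1)=o(1)$. Lemma 3.3 gives
$${\rm TV}(\mathbb Q_0,\mathbb Q)\le\bar r\,2^{-2\ell}+o(1)=o(1).$$

*Step 4: a conditional second moment.* The matrix $S$ has the same density $q$ under $\mathbb Q$ and $\mathbb Q_1$, and $(A,S)$ is independent of $\mathbf Z$. Let $A,A'$ be independent draws from the conditional law of $A$ given $S$. Put
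$$I=\langle A,A'\rangle,\qquad\rho=\frac{I}{\|A\|_F\|A'\|_F},\qquad\text{so that}\quad D|\rho|/4\le|I|\le4D .$$
Given $S$, the chi-square divergence of $\mathbb Q_1$ from $\mathbb Q$ is $\mathbb E[e^{\Psi(\rho)}-1\mid S]$, where
$$\Psi(\rho)=n\log\mathbb E\,e^{\beta h(u)h(u')},\qquad\beta=2\lambda^2D=\frac{2D}{25n},$$
and $u,u'$ are standard normal with correlation $\rho$.

By (5), $\beta b^2\le1$. We use $e^x\le1+x+x^2$ for $|x|\le1$, together with (3), (4) and $\mathbb Eh^2\le b$. This yields
$$\Psi(\rho)\le D(\ell|\rho|)^J+4\ell^{-16}\quad\text{if }|\rho|\le1/\ell,\qquad\qquad\Psi(\rho)\le Db\quad\text{for all }\rho.\tag{6}$$

Let $\mathcal S=\{q\ge\phi/\ell\}$, so that $\mathbb P(S\notin\mathcal S)\le1/\ell$. Restricted to $\{S\in\mathcal S\}$, the law of $(A,A')$ has density
$$\int_{\mathcal S}\frac{\phi(S-A)\phi(S-A')}{q(S)}\,dS\le\ell\,e^{I}$$
with respect to $\pi_1\otimes\pi_1$.

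Put $\rho_0=d^{-\eta/2}$, which is at most $\ell^{-2}$ for large $\bar r$. For $|\rho|\le\rho_0$, (6) gives $\Psi(\rho)\le d^2\ell^Jd^{-5/2}+o(1)=o(1)$. By Cauchy–Schwarz,
$${\rm TV}(\mathbb Q,\mathbb Q_1)\le\frac1\ell+\Big(o(1)+\ell\,\mathbb E_{\pi_1\otimes\pi_1}\big[e^{I+\Psi(\rho)}\mathbf 1_{|\rho|>\rho_0}\big]\Big)^{1/2}.\tag{7}$$
We split the last expectation into two ranges.

*Control of $\rho_0<|\rho|\le\ell^{-2}$.* Here $(\ell|\rho|)^J\le|\rho|$, so $\Psi(\rho)\le4|I|+1$. Also $|I|\ge D\rho_0/4$. This range therefore contributes at most
$$e^{1-D\rho_0/4}\ \mathbb E_{\pi_1\otimes\pi_1}e^{6|I|}.$$
Fix $A'$ with $\|A'\|_{\rm op}\le c_1\sqrt m$. If $y^2\le36\kappa/m$, then $y^2\|A'\|_{\rm op}^2\le1/2$. Bounding the moment generating functions of the sign vectors by Gaussian ones gives
$$\mathbb E\,e^{y\,\mathbf u^\top A'\mathbf v}\le\det(I_m-y^2A'^\top A')^{-1/2}\le e^{y^2\|A'\|_F^2}.$$
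Condition on the Poisson points and retain only the first condition in $\mathcal A$. Including the Gaussian part of $A$, we obtain
$$\mathbb E[e^{\pm6I}\mathbf 1_{\mathcal A}\mid A']\le e^{(36+18)s^2\|A'\|_F^2}\le e^{216s^2D}.$$
Since $\mathbb P(\mathcal A)\ge1/2$, the contribution is at most $4\exp(1+216s^2D-D\rho_0/4)$. Now $s^2\le r/m\le3d^{-\eta}=o(\rho_0)$ and $D\rho_0\ge c\sqrt d/\ell^8$. The contribution is thus $o(1/\ell)$.

*Control of $|\rho|>\ell^{-2}$.* Here $|I|>D/(4\ell^2)$. The second and third conditions in $\mathcal A$ imply $|I-s^2\langle G,G'\rangle|\le D/(5\ell^2)$. Hence
$$|\langle G,G'\rangle|>m^2/(20\ell^2).$$
Given $G'$ with $\|G'\|_F\le3m/2$, and allowing for the conditioning on $\mathcal A$, this has probability at most $4\exp(-m^2/(1800\ell^4))$. By (4) and (6),
$$I+\Psi(\rho)\le4D+Db\le18m^2/\ell^8 .$$
This range also contributes $o(1/\ell)$. By (7), ${\rm TV}(\mathbb Q,\mathbb Q_1)=o(1)$.

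*Step 5: conclusion.* Put $\gamma^2=\lambda^2Db/\ell^J$. Under $\pi_1$ we have $\|g\|_2\ge\gamma$, because $h$ is orthogonal to linear functions. Under $\pi_0$ we have $\|g\|_2\le\lambda\sqrt{\ell D}\le\gamma/4$.

Suppose $t'\le\gamma^2/16$. The event $\{\hat U\le t',\ \|\hat g\|_2\le\gamma/2\}$ then has probability at least $1-2\alpha'$ under the first mixture. Under the second it forces $\|\hat g-g\|_2^2>\hat U$, so it has probability at most $\alpha'$. The mixtures are then at least $1-3\alpha'\ge1/5$ apart, a contradiction. By (4),
$$t'>\gamma^2/16\ge\frac{c\,\bar rd}{n\,\ell^{J+8}}.\qquad∎$$

**Proof of Theorems 2.1(i) and 2.2(i).** We use six events. Each has probability at least $1-\alpha/6$ when its constant is chosen large enough.

*The predictor.* Let
$$\Lambda(g)=\sum_{i\le n_1}\big[(Y_i-g(X_i))^2-\epsilon_i^2\big].$$
Integrating out the noise and using $|g-g^*|\le2C$ gives
$$\mathbb Ee^{-\Lambda(g)/4}=\big(\mathbb Ee^{-(g-g^*)^2(X)/8}\big)^{n_1}\le e^{-c_0n_1\|g-g^*\|_P^2}$$
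for some $c_0=c_0(C)>0$. Write $\mathcal L=\|\hat g-g^*\|_P^2$. Markov's inequality and a union bound show that, on a first event,
$$c_0n_1\mathcal L\le\min_{s,\ g\in\mathcal G_s}\big\{\Lambda(g)/4+\log(d|\mathcal G_s|)\big\}+c .$$
Since $\|X\|_F\le d$, some $g\in\mathcal G_r$ satisfies $(g-g^*)^2\le cN/n$ almost surely. For this $g$, the mean and variance of $\Lambda(g)$ are at most $cN$, so $\Lambda(g)\le cN$ on a second event. Hence
$$n\mathcal L\le c(rd\log n+N).\tag{8}$$

*The residuals.* Condition on the first half of the sample and write $z=\Delta+\epsilon$, with $\Delta_i=g^*(X_i)-\hat g(X_i)$. The variance of $|\Delta|^2$ is at most $4C^2n_2\mathcal L$. On a third event, therefore,
$$n_2\mathcal L/2-c\le|\Delta|^2\le2n_2\mathcal L+c.\tag{9}$$

Now condition also on the covariates. For a projection $\Pi$ of rank $p$, the variable $|\Pi z|^2-p$ has mean $|\Pi\Delta|^2$ and variance $4|\Pi\Delta|^2+2p$. Chebyshev's inequality for the identity and for $\Pi_V$ gives two more events; note that $\dim V\le d^2$. A Gaussian union bound gives the sixth, on which $\max_f\langle e_f,\epsilon\rangle^2\le cN$.

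Let $\Pi_f$ be the projection onto $V+\mathbb Re_f$. On these events,
$$\tfrac12|\Delta|^2-c\sqrt n\le Q_0\le2|\Delta|^2+c\sqrt n,\tag{10}$$
$$\tfrac12\max_f|\Pi_f\Delta|^2-c(d+N)\le Q_1\le2|\Delta|^2+c(d+N).\tag{11}$$
Since $N\le\sqrt n$, inequalities (8)–(10) prove Theorem 2.2(i).

*Use of monotonicity.* Under M($K$), choose $f\in\mathcal F_K$ within $N^{-k}$ of $f^*$. Put
$$\tilde\Delta_i=\tilde f(\langle X_i,B^*\rangle)-\hat g(X_i),\qquad v_i=\langle X_i,B^*\rangle-\tilde f^{-1}(\hat g(X_i)).$$
Then $|\tilde\Delta-\Delta|^2\le4N$ and $v\in V+\mathbb Re_f$. Moreover $\tilde\Delta_i=a_iv_i$, where all $a_i$ lie in an interval $[a',Ka']$ with $a'>0$. It follows that
$$\langle\tilde\Delta,v\rangle\ge a'|v|^2,\qquad\langle\tilde\Delta,v\rangle\ge|\tilde\Delta|^2/(Ka').$$
Multiplying these inequalities gives $|\tilde\Delta|^2\le K|\Pi_f\tilde\Delta|^2$. Consequently
$$|\Delta|^2\le cK(|\Pi_f\Delta|^2+N).$$
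Together with (9) and (11), this shows that the first entry in (2) also bounds $\mathcal L$ when $\Xi_0$ is large. The upper bounds in (8)–(11) give the stated size of $\hat U$. ∎

**Proof of Theorem 2.2(ii) and (iii).** Let $f_0$ be constant on $[t_0-3w,t_0+3w]\subset(-1,1)$, where $0<w\le1/4$. In this proof, $m$ is the largest power of two with $2m+3\le d$, and $p=m^2\ge d^2/100$. Outer products of the rows of a Hadamard matrix give $p$ mutually orthogonal $m\times m$ sign matrices $E_1,\dots,E_p$. Put
$$k'=\lceil k\rceil,\qquad L=16k',\qquad q=\lceil n^{1/(8k')}\rceil,\qquad\omega=\pi qL/w .$$

*The design.* Let $t$ be uniform on $[-1,1]\setminus\{x:w<|x-t_0|<3w\}$. Independently, let $\zeta_1,\dots,\zeta_L$ be uniform on $[-1,1]$ and $i_1,\dots,i_L$ uniform on $\{1,\dots,p\}$. Set
$$Z=\mathbf 1_{|t-t_0|\le w}\ \frac1L\sum_{l=1}^L\zeta_lE_{i_l},\qquad X={\rm diag}\big(t,t,0,\mathcal X(Z)\big).$$
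The law $P_0$ has link $f_0$ and matrix ${\rm diag}(1,0,\dots,0)$.

*The alternatives.* For $\theta\in\{1,\dots,q\}^p$, put $A_\theta=\frac w{qp}\sum_i\theta_iE_i$, so that $\|A_\theta\|_F\le w$. Define
$$B_\theta={\rm diag}\Big(\tfrac12,\ \tfrac12,\ \big(\tfrac12-\|A_\theta\|_F^2\big)^{1/2},\ \mathcal B(A_\theta)\Big).$$
This matrix is positive semidefinite with unit Frobenius norm. Its index is $t+\langle Z,A_\theta\rangle$. The index differs from $t$ only when $|t-t_0|\le w$, and then by an independent shift of size at most $w$. All the index densities are therefore supported in $[-1,1]$ and bounded by $1/(2-4w)\le1$.

Let $\chi$ be smooth, equal to $1$ on $[t_0-2w,t_0+2w]$ and zero outside $[t_0-3w,t_0+3w]$. All alternatives use the link
$$f_1(x)=f_0(x)+\beta\chi(x)\cos(\omega x),\qquad\beta^2=c_2\psi_n ,$$
with $c_2\le1$ small. The perturbation and its first $k'$ derivatives are $O(\beta\omega^{k'})=O(n^{-1/8})$. Hence $f_1\in\mathcal W$ for large $n$.

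The regression functions satisfy
$$\Delta_\theta:=g_\theta-g_0=\beta\,\mathbf 1_{|t-t_0|\le w}\cos\Big(\omega t+\pi\sum_l\zeta_l\theta_{i_l}\Big).$$
Since $\mathbb Ee^{{\rm i}\pi j\zeta_l}=0$ for every nonzero integer $j$,
$$\mathbb E\,\Delta_\theta\Delta_{\theta'}=\tfrac12\beta^2\,\mathbb P(|t-t_0|\le w)\,(v/p)^L,\qquad v=\#\{i:\theta_i=\theta_i'\}.$$
In particular $\|\Delta_\theta\|_{P_0}^2\ge w\beta^2/2$, which is the required separation.

*The second moment.* For independent uniform $\theta,\theta'$, the count $v$ is binomial with parameters $p$ and $1/q$. One plus the chi-square divergence of the mixture from $P_0^{\otimes n}$ equals
$$\mathbb E_{\theta,\theta'}\big(\mathbb Ee^{\Delta_\theta\Delta_{\theta'}}\big)^n\le e^{n\beta^4}\,\mathbb E\exp\big(n\beta^2(v/p)^L\big),\qquad n\beta^4\le c_2^2 .$$
If $v\le p/\sqrt q$, the last exponent is at most $\sqrt n\,q^{-L/2}\le n^{-1/2}$.

If $v=j>p/\sqrt q$, the exponent is at most $100c_2\,j\log n\le(j/4)\log q$ for small $c_2$. This value of $v$ has probability at most $(ep/(jq))^j\le(e/\sqrt q)^j$. Such values contribute at most $\sum_{j\ge1}(eq^{-1/4})^j$, which tends to zero with $n$.

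The divergence is thus at most $e^{c_2^2}-1+o(1)$. Taking $c_2$ small and $n$ large proves (ii).

For (iii), the upper bound follows from (i). The condition $d^2\log n\ge N$ forces $d\ge5$ for large $n$, so we may apply (ii) with $f_0=0$ and $\delta=1/8$. Suppose an honest certificate has size $x<c\psi_n/4$ on $\mathcal P(r)$. The event $\{\|\hat g-g_0\|_{P_0}^2\le\hat U\le x\}$ has probability at least $1-2\alpha$ under $P_0$, and at most $\alpha$ under each $P_j$ with $j\ge1$. This gives $1-3\alpha\le1/8$, a contradiction. ∎

**Proof of Corollary 2.1.** The statistic $\hat\rho(\mathcal E)$ takes values in $[0,1]$. Its mean under the mixture is therefore at least $1-\varepsilon-\delta$, and the same holds for some component $P_j$. Since the design is common to all the laws, every $g\in\mathcal E$ satisfies
$$\|g-g_j\|_{P_j}\ge\sqrt{c\psi_n}-\sqrt t\ge\sqrt{c\psi_n}/2 .\qquad∎$$
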